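\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1~~}}
{\nolinebreak[4]\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KK}{\mathcal{K}}

\title{Permissible quantum extensions of bimatrix games\\ with five or more strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

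\begin{document}
\maketitle

\begin{abstract}
A quantum extension of a game is permissible if relabelling the classical strategies only relabels the quantum ones, in a way that does not depend on the payoffs. We study this requirement for all two-player schemes of Eisert-Wilkens-Lewenstein type in which each player's system has one dimension per classical strategy. When both players have at least five classical strategies, we determine all schemes that are permissible with unrestricted unitary strategies. They are also exactly the schemes in which every finite set of strategies can be completed to a finite permissible extension. Up to local bases they form a single one-parameter family, given by a phase shift of the uniform superposition. The entanglement of this family vanishes as the game grows. For $m\times m$ games, a maximally entangled permissible scheme exists if and only if $m\le 4$. In every permissible scheme for $m\times n$ games with $m,n\ge5$ and payoffs in $[0,1]$, each classical Nash equilibrium remains an equilibrium up to $9/\min(m,n)$. In a Prisoner's Dilemma with one defecting and $m-1$ cooperating actions, all equilibria of such a scheme tend to mutual defection as $m$ grows.
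\end{abstract}

\section{Introduction}
Quantum game theory needs a rule that assigns a quantum game to a classical one. The most widely used rule is that of Eisert, Wilkens and Lewenstein (EWL) \cite{ewl}. The players apply local unitary operators to an entangled state, and a joint measurement selects a cell of the payoff table. The rule was designed for $2\times2$ games, but it can be applied to larger ones. The number of possible entangling gates then grows quickly: for symmetric $m\times m$ games, Bolonek-Laso\'n \cite{bl} gives a family with $\binom m2$ parameters, all of which contain the classical game. A further principle is needed to choose among them.

The Prisoner's Dilemma (PD) shows why such a principle matters. The cooperative Nash equilibrium (NE) found in \cite{ewl} disappears when all unitary strategies are allowed \cite{bh}. It also disappears when the two columns of the classical table are written in the opposite order \cite{f-ewl}. The second observation led Fr\k{a}ckiewicz to require that isomorphic classical games have isomorphic quantum counterparts.

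For games with two strategies per player, he proved that the EWL scheme with unrestricted unitary strategies meets this requirement \cite{f-ewl}. Finite strategy sets that meet it, called permissible, were studied for $2\times2$ games in \cite{three,four}. Fr\k{a}ckiewicz, Gorczyca-Goraj, Grzanka, Nowakowska and Szopa \cite{source} analysed the pure NE of the PD in five classes of such extensions. They found that equal equilibrium payoffs rise from the classical value $1$ to $5/2$, against a cooperative value of $3$. Thus, for $2\times2$ games, invariance is compatible with maximal entanglement and with better equilibria. For larger tables, the only invariance result known to us concerns the Marinatto-Weber scheme \cite{f-mw}, whose measurement is not entangled.

The aim of this paper is to find all EWL schemes for $m\times n$ games with $m,n\ge5$ that avoid both objections above. They should allow every unitary strategy and should not depend on the labels. We take local dimensions $m$ and $n$ and assume only that the scheme contains the classical game. The isomorphisms may be arbitrary bijections of the strategy sets. They are required not to depend on the payoffs, which is no restriction for finite extensions. We prove that, up to local bases, the entangling gate must be
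\begin{equation}\label{gate}
J_\gamma=I+(e^{i\gamma}-1)\,\Pi_m\otimes\Pi_n,
\end{equation}
where $\Pi_k$ projects onto the uniform superposition of $k$ basis vectors. For $m=n=2$ this is the EWL gate, up to local factors. For large games it produces almost no entanglement. The threshold five is sharp, and it comes from the simplicity of the alternating groups. As a consequence, a permissible scheme for a large game keeps every classical equilibrium as an approximate equilibrium.

The paper has six sections. Section 2 defines schemes and permissible extensions. Section 3 states the classification and gives the examples that show its sharpness. Section 4, which has five subsections, contains the proof. Section 5 draws the consequences for NE and for the PD, and Section 6 concludes.

\section{Preliminaries}
Throughout, $m,n\ge2$. An $m\times n$ bimatrix game is a pair $\Gamma=(\Delta^1,\Delta^2)$ of real matrices with rows $a\in\{0,\dots,m-1\}$ and columns $b\in\{0,\dots,n-1\}$. The symmetric and alternating groups are denoted by $\Sym_m$ and $\Alt_m$, and the complex $r\times r$ matrices by $M_r$. We write $x\doteq y$ if $x=cy$ for a scalar $c$ with $|c|=1$.

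\begin{definition}\cite{three,four}
Two two-player games with payoff functions $u_i$ and $u_i'$ are isomorphic if there are bijections $f,g$ between the corresponding strategy sets such that $u_i'(f(s),g(t))=u_i(s,t)$ for all $s,t$ and $i=1,2$.
\end{definition}
The bimatrix games isomorphic to $\Gamma$ are its relabellings $\Gamma^{\sigma,\tau}$, where $(\sigma,\tau)\in\Sym_m\times\Sym_n$. The game $\Gamma^{\sigma,\tau}$ has the payoffs $(\Delta^1_{ab},\Delta^2_{ab})$ in position $(\sigma a,\tau b)$.

\begin{definition}\label{def-scheme}
An $m\times n$ scheme consists of a unit vector $\psi\in\CC^m\otimes\CC^n$ and classical strategies $A_0,\dots,A_{m-1}\in\UU(m)$, $B_0,\dots,B_{n-1}\in\UU(n)$ such that the vectors $\psi_{ab}=(A_a\otimes B_b)\psi$ form an orthonormal basis. A profile $(U,V)\in\UU(m)\times\UU(n)$ produces the outcome $(a,b)$ with probability
\begin{equation}
p_{ab}(U,V)=|\langle\psi_{ab}|U\otimes V|\psi\rangle|^2 .
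\end{equation}
\end{definition}
This covers every protocol with final state $J^\dagger(U\otimes V)J|00\rangle$ that reproduces the classical pure strategies: take $\psi=J|00\rangle$. The classical strategies need not commute with $J$ or with each other, and they need not form a group.

An \emph{extension} in a given scheme is a pair of sets $\mathcal T_1\subseteq\UU(m)$, $\mathcal T_2\subseteq\UU(n)$ containing the classical strategies. It turns $\Gamma$ into the game with strategy sets $\mathcal T_1,\mathcal T_2$ and payoffs
\begin{equation}
u_i(U,V)=\sum_{a,b}\Delta^i_{ab}\,p_{ab}(U,V).
\end{equation}
The \emph{full} extension is $(\UU(m),\UU(n))$. An extension is \emph{$\varepsilon$-dense} if every unitary strategy of player $i$ is within $\varepsilon$ of an element of $\mathcal T_i$, in operator norm and up to a phase.

\begin{definition}
An extension is permissible if for every $(\sigma,\tau)\in\Sym_m\times\Sym_n$ there are bijections $f$ of $\mathcal T_1$ and $g$ of $\mathcal T_2$ such that
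\begin{equation}\label{perm}
p_{\sigma a,\tau b}(f(U),g(V))=p_{ab}(U,V)\quad\text{for all } a,b \text{ and all } U\in\mathcal T_1,\ V\in\mathcal T_2.
\end{equation}
A scheme is permissible if its full extension is permissible.
\end{definition}
Equation (\ref{perm}) says that one pair $(f,g)$ is an isomorphism between the extensions of $\Gamma$ and $\Gamma^{\sigma,\tau}$ for every $\Gamma$. The isomorphisms used in \cite{f-ewl,three,four} are of this kind. For finite extensions nothing is gained by letting them depend on $\Gamma$.

\begin{proposition}\label{finite}
A finite extension is permissible if and only if it turns every two isomorphic $m\times n$ games into isomorphic games.
\end{proposition}
\begin{proof}
Only sufficiency needs a proof. Fix $(\sigma,\tau)$. For each pair $(f,g)$, the games $\Gamma$ for which it is an isomorphism between the extensions of $\Gamma$ and $\Gamma^{\sigma,\tau}$ form a linear subspace of $\mathbb R^{2mn}$. These finitely many subspaces cover $\mathbb R^{2mn}$, so one of them is the whole space. This is (\ref{perm}).
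\end{proof}

\section{Permissible quantum schemes for $m\times n$ games}
Given an orthonormal basis $|0\rangle,\dots,|k-1\rangle$ of $\CC^k$, let $\Pi_k$ be the projector onto $k^{-1/2}\sum_j|j\rangle$. The gate (\ref{gate}) with $\gamma=\pi$ is, up to sign, the diffusion operator of Grover's algorithm \cite{grover}, which suggests the following name.

\begin{definition}
A scheme is of Grover type if there are orthonormal bases $(|a\rangle)$ of $\CC^m$ and $(|b\rangle)$ of $\CC^n$ and a real $\gamma$ such that $\psi_{ab}\doteq J_\gamma|ab\rangle$ for all $a,b$, with $J_\gamma$ given by (\ref{gate}) in these bases.
\end{definition}
The gate $J_\gamma$ commutes with all products $R_\sigma\otimes R_\tau$ of permutation matrices. Hence a scheme of Grover type exists for every $\gamma$: take $\psi=J_\gamma|00\rangle$ and use cyclic shifts as classical strategies. Splitting each factor of $|00\rangle$ along $\Pi$ and $I-\Pi$ shows that $\psi$ has at most two nonzero Schmidt coefficients. Their product is the modulus of a $2\times2$ determinant,
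\begin{equation}\label{conc}
\lambda_1\lambda_2=|e^{i\gamma}-1|\,\frac{\sqrt{(m-1)(n-1)}}{mn}.
\end{equation}

\begin{example}\label{ex2}
For $m=n=2$ we have $\Pi_2=(I+\sigma_x)/2$. Up to local factors, $J_\gamma$ is then $\exp(i\gamma\,\sigma_x\otimes\sigma_x/4)$. The value $\gamma=\pi$ gives the maximally entangled scheme of \cite{f-ewl,three,four,source}.
\end{example}

\begin{proposition}\label{suff}
In a scheme of Grover type, every extension that is closed under left multiplication by permutation matrices is permissible.
\end{proposition}
\begin{proof}
Put $f(U)=R_\sigma U$ and $g(V)=R_\tau V$. Since $\langle\sigma a,\tau b|J_\gamma^\dagger(R_\sigma\otimes R_\tau)=\langle ab|J_\gamma^\dagger$, equation (\ref{perm}) holds.
\end{proof}

The main result is the converse.

\begin{theorem}\label{main}
For an $m\times n$ scheme with $m,n\ge5$ the following conditions are equivalent:
\begin{enumerate}
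\item[(i)] the scheme is permissible;
\item[(ii)] any finite sets of unitary strategies of the two players are contained in a finite permissible extension;
\item[(iii)] for every $\varepsilon>0$ the scheme has an $\varepsilon$-dense permissible extension;
\item[(iv)] the scheme is of Grover type.
\end{enumerate}
\end{theorem}
The next theorem shows that one player with five strategies already limits the entanglement. It also shows that under maximal entanglement even isomorphisms that depend on the payoffs cannot restore invariance.

\begin{theorem}\label{second}
\begin{enumerate}
\item[(a)] If $\max(m,n)\ge5$ and an $m\times n$ scheme satisfies (i), (ii) or (iii), then $\psi$ has Schmidt rank at most two.
\item[(b)] Let $m\ge5$. Let $\Gamma$ be an $m\times m$ game in which the entries of $\Delta^1$ are distinct, $\Delta^2_{00}=1$, and all other entries of $\Delta^2$ are zero. In every maximally entangled $m\times m$ scheme, the full extension of some relabelling of $\Gamma$ is not isomorphic to the full extension of $\Gamma$.
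\end{enumerate}
\end{theorem}

Before the proofs we show that five cannot be replaced by four. Suppose that a product of local unitaries, possibly composed with complex conjugation, sends each $\psi_{ab}$ to $\psi_{\sigma a,\tau b}$ up to a phase. Then it induces bijections of $\UU(m)$ and $\UU(n)$ satisfying (\ref{perm}). For conjugation this uses the fact that $\bar\psi$ and $\psi$ differ by local unitaries. It suffices to find such maps for generators of $\Sym_m\times\Sym_n$. From now on we identify $\sum E_{jk}|jk\rangle$ with the matrix $E$, so that $U\otimes V$ acts as $E\mapsto UEV^T$.

\begin{example}\label{ex3}
Let $m=n=3$, and let $F$ and $D$ be the cyclic shift and $\mathrm{diag}(1,\omega,\omega^2)$, where $\omega=e^{2\pi i/3}$. Take $\psi=I/\sqrt3$, $A_a=F^a$, $B_b=D^b$, so that $\psi_{ab}=F^aD^b/\sqrt3$. Multiplication by $F$ on the left and by $D$ on the right translates $a$ and $b$. Complex conjugation gives $(a,b)\mapsto(a,-b)$, and conjugation by the permutation $j\mapsto-j$ gives $(a,b)\mapsto(-a,-b)$. These maps generate $\Sym_3\times\Sym_3$, so the scheme is permissible.
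\end{example}

\begin{example}\label{ex4}
Let $m=n=4$, and let $w_0,\dots,w_3$ be the identity and the three Pauli matrices. Take $\psi=I/2$, $A_a=w_a\otimes I$, $B_b^T=I\otimes w_b$, so that $\psi_{ab}=w_a\otimes w_b/2$. Up to phases, multiplication by Pauli matrices permutes the $w_a$ by the Klein four-group. Conjugation by Clifford gates permutes $w_1,w_2,w_3$ arbitrarily. We obtain $\Sym_4$ on each tensor factor separately, so the scheme is permissible.
\end{example}

\begin{example}
Let $n=4$ and let $m$ be arbitrary. Let $C$ be the matrix of right multiplication by $\mathbf i+\mathbf j+\mathbf k$ in the quaternion basis $1,\mathbf i,\mathbf j,\mathbf k$. Then $Q=(I+iC/\sqrt3)/2$ is a projector with diagonal entries $1/2$. Put $J=I-2\Pi_m\otimes Q$ and $\psi=J|00\rangle$. With cyclic shifts as $A_a$ and left multiplications by the basis quaternions as $B_b$, we get $\psi_{ab}=J|ab\rangle$.

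Row permutations commute with $J$. The $B_b$ and the quaternion automorphisms $(\mathbf i,\mathbf j,\mathbf k)\mapsto(\mathbf j,\mathbf k,\mathbf i)$ and $(\mathbf i,\mathbf j,\mathbf k)\mapsto(-\mathbf j,-\mathbf i,-\mathbf k)$ are signed permutation matrices whose permutations generate $\Sym_4$. All but the last commute with $Q$. The last one, $R$, exchanges $Q$ and $I-Q$, so $((I-2\Pi_m)\otimes R)J=J(I\otimes R)$. Thus the scheme is permissible. It is not of Grover type, because $\lambda_1\lambda_2=\sqrt{m-1}/m$ exceeds (\ref{conc}) for every $\gamma$.
\end{example}

Examples \ref{ex2}--\ref{ex4}, Proposition \ref{suff} and Theorem \ref{second} give the following.
\begin{corollary}
A maximally entangled permissible $m\times m$ scheme exists if and only if $m\le4$.
\end{corollary}

\section{Derivation of the permissible schemes}
In Theorem \ref{main}, condition (iv) implies (i) and (ii) by Proposition \ref{suff}. For all $m,n$, each of (i) and (ii) implies (iii), since unitary groups have finite $\varepsilon$-nets. It remains to start from (iii). We first show that the isomorphisms have a linear or antilinear form. We then show that even permutations can be realized with a trivial linear part, and finally we reconstruct the basis $(\psi_{ab})$.

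\subsection{Matrix form of a scheme}
Let $r\le\min(m,n)$ be the Schmidt rank of $\psi$. Write $\psi=X_*\Lambda Y_*^\dagger$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ is positive definite and $X_*\colon\CC^r\to\CC^m$, $Y_*\colon\CC^r\to\CC^n$ are isometries. The strategies $U,V$ matter only through $X=UX_*$ and $Y=\bar VY_*$, which range over all isometries. Let $X_a$ and $Y_b$ correspond to the classical strategies. Then $\psi_{ab}=X_a\Lambda Y_b^\dagger$ and
\begin{equation}\label{amp}
p_{ab}=|\tr(T^\dagger\Lambda S\Lambda)|^2,\qquad S=X_a^\dagger X,\quad T=Y_b^\dagger Y .
\end{equation}
If $r=1$, then $(X_a)$ and $(\bar Y_b)$ are orthonormal bases, and the scheme is of Grover type with $\gamma=0$. We assume $r\ge2$ in the rest of this section.

Let $\KK_m\subseteq M_r$ be the set of upper left $r\times r$ corners of matrices in $\UU(m)$. For each $a$, it is the set of all matrices $X_a^\dagger X$. It is a compact set of contractions that contains $\UU(r)$ and increases with $m$. For $m\ge2r$ it contains all contractions.

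A map of $M_r$ will be called \emph{standard} if it has the form
\begin{equation}
L(S)=WS^\sharp W',\qquad W,W'\in\UU(r),
\end{equation}
where $S^\sharp$ is a fixed one of $S$, $\bar S$, $S^T$, $S^\dagger$. Standard maps preserve $\KK_m$ and $|\tr(T^\dagger S)|$.

We regard $M_r$ as a Hilbert space with the inner product $\tr(T^\dagger S)$, and let $N(S)=|S\rangle\langle S|$ be the corresponding positive operator on $M_r$. Up to normalization, $N(\UU(r))$ is the set of maximally entangled pure states. We use the following theorem of Poon \cite{poon}; see also \cite{gw}.
\begin{quote}
\emph{If an invertible linear map of the real span of $N(\UU(r))$ sends $N(\UU(r))$ into itself, then it is given by $N(T)\mapsto N(L(T))$ for a standard map $L$.}
\end{quote}
In the language of states, such a map is composed of local unitaries, transposition and the exchange of the two systems.

\subsection{The form of the isomorphisms}
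For $Z\in M_2$ put $\tilde Z=(\adj Z)^\dagger=\sigma_y\bar Z\sigma_y$. The map $Z\mapsto\tilde Z$ is standard, and $\tilde Z\doteq Z$ when $Z$ is unitary.

\begin{lemma}\label{retrieval}
Let $Z,Z'\in M_r$ satisfy $|\tr(T^\dagger Z)|=|\tr(T^\dagger Z')|$ for all $T\in\UU(r)$. If $r\ge3$, then $Z'\doteq Z$. If $r=2$, then $Z'\doteq Z$ or $Z'\doteq\tilde Z$.
\end{lemma}
\begin{proof}
Unitaries span $M_r$, so the claim is clear when $Z$ and $Z'$ are linearly dependent. Assume that they are not. Consider the polynomials $\ell_Z(T)=\tr(Z^\dagger T)$ and $q_Z(T)=\tr(Z\adj T)$ in the entries of $T$. On $\UU(r)$ we have $\ell_Zq_Z=|\ell_Z|^2\det T$. Since $\UU(r)$ is Zariski dense in $M_r$, we get $\ell_Zq_Z=\ell_{Z'}q_{Z'}$. By unique factorization, $\ell_{Z'}$ divides $q_Z$.

For $r=2$ we have $q_Z=\ell_{\tilde Z}$. So $Z'$ is a multiple of $\tilde Z$, and the factor has modulus one because $|q_Z|=|\ell_Z|$ on $\UU(2)$.

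Let $r\ge3$ and $q_Z=\ell_{Z'}q$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns of the variables occurring in $\ell_{Z'}$. The polynomial $q_Z$ has degree at most one in each row and in each column of $T$. Hence $q$ involves only positions in $\mathcal I^c\times\mathcal J^c$. Every monomial of $q_Z$ therefore has one variable in $\mathcal I\times\mathcal J$ and $r-2\ge1$ variables in $\mathcal I^c\times\mathcal J^c$. On the other hand, different minors have no common monomials, so $q_Z$ contains all monomials of some minor of order $r-1$. The positions of this minor form a product set inside $(\mathcal I\times\mathcal J)\cup(\mathcal I^c\times\mathcal J^c)$. Such a product set lies in one of the two blocks, which is a contradiction.
\end{proof}

\begin{lemma}\label{rigid}
Let $r\ge3$, or let $r=2$ and $m,n\ge4$. Let $\mathcal F\subseteq\KK_m\times\KK_m$ and $\mathcal G\subseteq\KK_n\times\KK_n$ be relations, each of which projects onto both factors. Suppose that
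\begin{equation}\label{pairing}
|\tr(T'^\dagger\Lambda S'\Lambda)|=|\tr(T^\dagger\Lambda S\Lambda)|\quad\text{for all }(S,S')\in\mathcal F,\ (T,T')\in\mathcal G.
\end{equation}
Then there is a standard map $L$, with $W$ and $W'$ commuting with $\Lambda$, such that $S'\doteq L(S)$ and $T'\doteq L(T)$ for all these pairs.
\end{lemma}
\begin{proof}
By symmetry assume $n\le m$. Let $\mathcal E_k$ be the real span of $N(\KK_k)$, so that $\mathcal E_n\subseteq\mathcal E_m$.

\emph{Step 1: linearity.} Let $\mathcal D(S)=\Lambda S\Lambda$. This is a positive definite operator on $M_r$, so $(x,y)=\tr(x\mathcal Dy\mathcal D)$ is an inner product on the Hermitian operators on $M_r$. Equation (\ref{pairing}) reads $(N(T'),N(S'))=(N(T),N(S))$. Suppose that $\sum c_kN(T_k)=0$, where $c_k\in\mathbb R$ and $(T_k,T_k')\in\mathcal G$. Then $\sum c_kN(T_k')\in\mathcal E_n$ is orthogonal to $\mathcal E_m$, so it vanishes. Hence $N(T)\mapsto N(T')$ defines a linear map $\Phi$ of $\mathcal E_n$. It maps $N(\KK_n)$ onto itself and is therefore invertible.

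\emph{Step 2: unitaries go to unitaries.} The linear automorphisms of $\mathcal E_n$ that map the compact spanning set $N(\KK_n)$ onto itself form a compact group. Averaging the trace over this group gives an invariant linear functional $\ell$ with $\ell(N(I))>0$. The group contains the maps induced by $T\mapsto WTW'$. By Schur's lemma, the average of $x\in\mathcal E_n$ over these maps is $\tr(x)/r^2$ times the identity operator. So $\ell$ is a nonzero multiple of the trace, and $\Phi$ preserves the trace. A contraction $T$ has $\tr N(T)=r$ exactly when it is unitary. Thus $\Phi$ permutes $N(\UU(r))$. By Poon's theorem there is a standard $L$ such that $T'\doteq L(T)$ whenever $(T,T')\in\mathcal G$ and $T$ is unitary.

\emph{Step 3: the relation $\mathcal F$.} For $(S,S')\in\mathcal F$ and every unitary $T$ we now have
\[
|\tr(L(T)^\dagger\Lambda S'\Lambda)|=|\tr(T^\dagger\Lambda S\Lambda)|=|\tr(L(T)^\dagger L(\Lambda S\Lambda))|.
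\]
For $r\ge3$, Lemma \ref{retrieval} gives
\begin{equation}\label{twist}
\Lambda S'\Lambda\doteq L(\Lambda S\Lambda).
\end{equation}
For $r=2$ it gives, for each pair $(S,S')$, either (\ref{twist}) or the same relation with $\tilde L(Z)=\widetilde{L(Z)}$ in place of $L$. In this case $\KK_m=\KK_n$ is the whole unit ball. Step 1 then applies to $\mathcal F$ as well, so $N(S')$ is a polynomial in the real coordinates of $S$. After applying $N$, each of the two alternatives is a system of polynomial equations in $S$. Their solution sets cover a ball, so one system holds identically. Replacing $L$ by $\tilde L$ if necessary, we again have (\ref{twist}) for all pairs.

\emph{Step 4: commutation with $\Lambda$.} By (\ref{twist}), $S'\doteq W_1S^\sharp W_2$, where $W_1=\Lambda^{-1}W\Lambda$ and $W_2=\Lambda W'\Lambda^{-1}$. This is a contraction for every unitary $S$, so $\|W_1\|\,\|W_2\|\le1$. Both determinants have modulus one, hence $W_1$ and $W_2$ are unitary. From $W\Lambda=\Lambda W_1$ we get $W\Lambda^2W^\dagger=\Lambda^2$. So $W$ commutes with $\Lambda$, and the same holds for $W'$. Therefore $S'\doteq L(S)$.

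Finally, for any $(T,T')\in\mathcal G$, the element $N(T')-N(L(T))$ of $\mathcal E_n$ is orthogonal to every $N(S')$ by (\ref{pairing}). Hence $T'\doteq L(T)$.
\end{proof}

In the rest of Subsections 4.2--4.4 we assume that
\begin{equation}\label{standing}
\text{condition (iii) holds,}\qquad m\ge5,\qquad\text{and either } r\ge3 \text{, or } r=2 \text{ and } n\ge4.
\end{equation}
Put $G_{ac}=X_a^\dagger X_c$ and $H_{bd}=Y_b^\dagger Y_d$. Let $\Theta$ be the compact group of all maps $\theta(S)=WS^\sharp W^\dagger$, where $W$ is a unitary commuting with $\Lambda$. Let $K$ be the set of pairs $(\theta,\sigma)\in\Theta\times\Sym_m$ with the following two properties:
\begin{enumerate}
\item[(K1)] for every isometry $X$ there is an isometry $X'$ such that $X_{\sigma a}^\dagger X'\doteq\theta(X_a^\dagger X)$ for all $a$;
\item[(K2)] $\theta(H_{bd})\doteq H_{bd}$ for all $b,d$.
\end{enumerate}
The phases may depend on all the indices and on $X$. The set $K$ is closed, contains the identity and is closed under composition. Hence it is a compact group.

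\begin{proposition}\label{onto}
The projection $K\to\Sym_m$ is surjective.
\end{proposition}
\begin{proof}
Fix $\sigma$ and let $\tau$ be the identity. For each $k$ take a $1/k$-dense permissible extension and bijections $f_k,g_k$ satisfying (\ref{perm}). Enlarge their graphs by allowing arbitrary phases in both coordinates, and take closures. Along a subsequence, both sequences of compact sets converge in the Hausdorff metric. The limits are relations on $\UU(m)$ and $\UU(n)$ that project onto both factors. By continuity, related strategies still satisfy (\ref{perm}).

We pass to isometries and write these relations as $X\sim X'$ and $Y\sim Y'$. By (\ref{amp}), Lemma \ref{rigid} applies to
\[
\mathcal F=\{(X_a^\dagger X,\,X_{\sigma a}^\dagger X'): X\sim X',\ 0\le a<m\},\qquad
\mathcal G=\{(Y_b^\dagger Y,\,Y_b^\dagger Y'): Y\sim Y',\ 0\le b<n\}.
\]
Let $L$ be the resulting map and put $\theta(S)=L(S)L(I)^\dagger$, so that $\theta\in\Theta$. Multiplying $X'$ and $Y'$ on the right by $L(I)^\dagger$, we obtain (K1), and for every $Y$ an isometry $Y'$ with $Y_b^\dagger Y'\doteq\theta(Y_b^\dagger Y)$ for all $b$. Take $Y=Y_d$. The case $b=d$ gives $Y_d^\dagger Y'\doteq I$, so $Y'\doteq Y_d$. The other values of $b$ give (K2).
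\end{proof}

\subsection{Even permutations of the strategies}
Let $\mathcal C\subseteq M_r$ be the algebra of matrices that commute with $\Lambda$ and with all $H_{bd}$. It is a unital $*$-algebra, because $H_{bd}^\dagger=H_{db}$. The completeness of the basis $(\psi_{ab})$ forces it to be small.

\begin{lemma}\label{small}
$\dim\mathcal C\le r$.
\end{lemma}
\begin{proof}
Since $(\psi_{ab})$ is an orthonormal basis of the $m\times n$ matrices, $\sum_{a,b}\psi_{ab}Z\psi_{ab}^\dagger=\tr(Z)I$ for all $Z\in M_n$. The matrix $M=(\sum_b\Lambda H_{b0}H_{0b}\Lambda)^{1/2}$ commutes with $\mathcal C$. Taking $Z=Y_0cY_0^\dagger$ we obtain
\[
\sum_aX_aMcMX_a^\dagger=\tr(c)\,I\qquad\text{for all }c\in\mathcal C.
\]
Consider a simple summand of $\mathcal C$ isomorphic to $M_d$, with matrix units $e_{ij}$ of rank $k$. For $i=1,\dots,d$ define $F_i\colon\CC^m\to(e_{11}\CC^r)^m$ by $F_ix=(e_{1i}MX_a^\dagger x)_a$. The identity above gives $F_i^\dagger F_j=k\delta_{ij}I$. A space of dimension $mk$ thus contains $d$ mutually orthogonal subspaces of dimension $m$, so $d\le k$. Summing over the simple summands, $\dim\mathcal C=\sum d^2\le\sum dk=r$.
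\end{proof}

The next proof uses the minimal subgroup method of Feit and Tits \cite{ft}. We need two classical facts about representations \cite{jk}. For $m\ge6$, every nontrivial complex representation of $\Alt_m$ has degree at least $m-1$. For $m\ge7$, the only nontrivial one of degree $m-1$ is the standard representation.

\begin{lemma}\label{group}
Let $m\ge6$ and $d_1^2,\dots,d_l^2\le m$. No closed subgroup of $\UU(d_1)\times\dots\times\UU(d_l)$ has a continuous homomorphism onto $\Alt_m$.
\end{lemma}
\begin{proof}
Suppose that there is one. Closed subgroups of a compact Lie group satisfy the descending chain condition, so we can restrict the homomorphism to a minimal closed subgroup $\mathsf Q$ that still maps onto $\Alt_m$. The group $\Alt_m$ is perfect and has no proper subgroup of index less than $m$. By minimality, $\mathsf Q$ has no nontrivial continuous character and no proper closed subgroup of index less than $m$.

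We first show that the kernel $\mathsf N$ is solvable. Maximal tori of its identity component $\mathsf N^0$ are conjugate in $\mathsf N^0$. Hence the normalizer in $\mathsf Q$ of such a torus maps onto $\Alt_m$, and so it equals $\mathsf Q$. Thus $\mathsf N^0$ is a torus. The same argument shows that all Sylow subgroups of the finite group $\mathsf N/\mathsf N^0$ are normal, so this group is nilpotent.

As $\mathsf Q$ is not abelian, it has an irreducible representation $\mathcal V$ of dimension $d\ge2$ with $d^2\le m$. It acts by conjugation, denoted by $\Ad$, on the space of traceless operators on $\mathcal V$, which has dimension $d^2-1<m$.

We claim that $\mathsf N$ acts on $\mathcal V$ by scalars. Otherwise let $\mathsf B$ be the last term of its derived series that does not. The operators $\Ad\beta$, $\beta\in\mathsf B$, commute. Their joint eigenspaces are permuted by $\mathsf Q$ and there are fewer than $m$ of them, so $\mathsf Q$ preserves each one. Hence $\Ad\beta$ commutes with $\Ad q$ for all $q\in\mathsf Q$. On $\mathcal V$ this means $q\beta q^{-1}=\chi(q)\beta$ for a continuous character $\chi$ of $\mathsf Q$. The character is trivial, so every $\beta\in\mathsf B$ is scalar by Schur's lemma. This contradiction proves the claim.

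Thus $\Ad$ is a nontrivial representation of $\Alt_m$ of degree $d^2-1\le m-1$. It follows that $d^2=m$, so $d\ge3$ and $\Ad$ is the standard representation. Let $q\in\mathsf Q$ map to a $3$-cycle. In the standard representation its eigenvalue $\omega=e^{2\pi i/3}$ has multiplicity one. But $q^3$ is scalar on $\mathcal V$, so $q$ has eigenvalues $\zeta,\zeta\omega,\zeta\omega^2$ with multiplicities $k_0,k_1,k_2$ summing to $d$. The multiplicity of $\omega$ in $\Ad q$ is then $k_0k_1+k_1k_2+k_2k_0$. This number is either zero or at least $d-1\ge2$, a contradiction.
\end{proof}

\begin{proposition}\label{even}
For every $\sigma\in\Alt_m$ we have $(\mathrm{id},\sigma)\in K$.
\end{proposition}
\begin{proof}
By Proposition \ref{onto}, the permutations $\sigma$ with $(\mathrm{id},\sigma)\in K$ form a normal subgroup of $\Sym_m$. If the claim fails, this subgroup is trivial, because $m\ge5$. Then the projection $K\to\Theta$ is injective, and $\sigma$ is a continuous function of $\theta$.

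Each $\theta$ is linear or antilinear, and it preserves or reverses products. So in the commutator subgroup $K'$ every $\theta$ has the form $\Ad W\colon S\mapsto WSW^\dagger$. By (K2), $K'$ acts on each nonzero $H_{bd}$ by a character. Hence the second commutator subgroup $K''$ fixes all $H_{bd}$, and its elements have $\theta=\Ad W$ with $W\in\mathcal C$. Moreover $K''$ maps onto $\Alt_m$.

Consider the unitaries $W\in\mathcal C$ such that $(\Ad W,\sigma)\in K$ for an even $\sigma$. They form a closed group with a continuous homomorphism onto $\Alt_m$. By Lemma \ref{small}, $\dim\mathcal C\le r\le m$. For $m\ge6$ this contradicts Lemma \ref{group}.

Let $m=5$. If $\mathcal C$ is commutative, then $K''$ is abelian, which is impossible. Otherwise $\mathcal C$ has exactly one noncommutative simple summand, and it is isomorphic to $M_2$. Every $\theta$ occurring in $K$ fixes $\Lambda$ and satisfies (K2), so it preserves $\mathcal C$ and this summand. It acts orthogonally on the traceless Hermitian elements of the summand. This defines a homomorphism $K\to\mathsf O(3)$; let $K_0$ be its kernel. The elements of $K_0''$ have $\theta=\Ad W$ with $W$ central in $\mathcal C$, so $K_0$ is solvable. Its image in $\Sym_5$ is a solvable normal subgroup, hence trivial. Therefore a closed subgroup of $\mathsf O(3)$ maps continuously onto $\Sym_5$. The nonsolvable closed subgroups of $\mathsf O(3)$ are $\Alt_5$, $\Alt_5\times\mathbb Z_2$, $\mathsf{SO}(3)$ and $\mathsf O(3)$, and none of them does.
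\end{proof}

\subsection{Reconstruction of the entangling gate}
The last part of the next proof is a version of the known argument that triply transitive equiangular tight frames are trivial; see \cite{fijm} and the references there.

\begin{proposition}\label{simplex}
We have $r=2$. There are orthonormal bases $\xi_1,\xi_2$ of $\CC^2$ and $(|a\rangle)$ of $\CC^m$ such that, after multiplying each $X_a$ by a phase,
\begin{equation}\label{form}
X_a\xi_1=\sqrt m\,\Pi_m|a\rangle,\qquad X_a\xi_2=\sqrt{\tfrac m{m-1}}\,(I-\Pi_m)|a\rangle .
\end{equation}
\end{proposition}
\begin{proof}
Let $\sigma$ be even. By Proposition \ref{even} we can apply (K1) with $\theta=\mathrm{id}$. For $X=X_c$, the case $a=c$ gives $X'\doteq X_{\sigma c}$, and so $G_{\sigma a,\sigma c}\doteq G_{ac}$. Hence all $G_{ac}$ with $a\ne c$ agree up to phases. They are nonzero, since $\CC^m$ does not contain $m$ mutually orthogonal subspaces of dimension $r\ge2$. As $G_{01}^\dagger=G_{10}\doteq G_{01}$, we can write
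\[
G_{ac}=C_{ac}G\qquad(a\ne c),
\]
where $G\ne0$ is Hermitian and $C$ is a Hermitian matrix with zero diagonal and other entries of modulus one.

The matrix $C$ has eigenvalues of both signs, since its trace is zero. So does $G$, since $\psi_{00}\perp\psi_{10}$ gives $\tr(\Lambda^2G)=0$. The block matrix $(X_a^\dagger X_c)=I+C\otimes G$ has rank at most $m$. Its eigenvalues are $1+c_ig_j$, where $c_1,\dots,c_m$ and $g_1,\dots,g_r$ are the eigenvalues of $C$ and $G$. For each $i$ at least one of these $r$ numbers is nonzero, and therefore exactly one is. Taking $c_i>0$, we see that $r-1$ of the $g_j$ are negative. Taking $c_i<0$, we see that $r-1$ are positive. Thus $2(r-1)\le r$, so $r=2$ and $g_1g_2<0$.

Let $\xi_1,\xi_2$ be orthonormal eigenvectors of $G$, and put $x_a=X_a\xi_1$, $y_a=X_a\xi_2$. Every $x_a$ is orthogonal to every $y_c$. For $a\ne c$ we have $\langle x_a|x_c\rangle=g_1C_{ac}$ and $\langle y_a|y_c\rangle=g_2C_{ac}$.

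Fix distinct indices $i,j,k$, and consider the isometry with $X\xi_1=x_i$ and $X\xi_2=y_j$. In the basis $\xi_1,\xi_2$,
\[
X_a^\dagger X=\mathrm{diag}\big(\langle x_a|x_i\rangle,\ \langle y_a|y_j\rangle\big).
\]
Let $X'$ be given by (K1) for $(\mathrm{id},\sigma)$. The cases $a=i$ and $a=j$ force $X'\xi_1\doteq x_{\sigma i}$ and $X'\xi_2\doteq y_{\sigma j}$. Consequently, when $(a,i,j)$ is replaced by $(\sigma a,\sigma i,\sigma j)$, the ratio $q_a=\langle x_a|x_i\rangle/\langle y_a|y_j\rangle$ changes by a factor that does not depend on $a$. So
\[
q_k/q_i=g_1\,C_{ij}C_{jk}C_{ki}
\]
is invariant under $\Alt_m$. For $m\ge5$ this group is triply transitive, so $C_{ij}C_{jk}C_{ki}$ is the same for all triples. Exchanging $i$ and $j$ conjugates it, so it equals $\pm1$. Replacing $(C,G)$ by $(-C,-G)$ if necessary, we make it equal to $1$. Multiplying $X_a$ by $C_{a0}$ for $a\ne0$ then makes all off-diagonal entries of $C$ equal to $1$.

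Now $C$ has the eigenvalues $-1$ and $m-1$. After reordering, $g_1=1$ and $g_2=-1/(m-1)$. So all $x_a$ equal one unit vector $s$, and the $y_a$ are the vertices of a regular simplex in $s^\perp$, with sum zero. The vectors
\[
|a\rangle=\tfrac1{\sqrt m}\,s+\sqrt{\tfrac{m-1}m}\,y_a
\]
are orthonormal, and their uniform superposition is $s$. This gives (\ref{form}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}(a)]
By symmetry assume $m\ge5$. If $r\ge3$, then (\ref{standing}) holds and Proposition \ref{simplex} gives $r=2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (iii) and $r\ge2$. Since $m,n\ge5$, Proposition \ref{simplex} applies to each of the two players. Substitute (\ref{form}) and its analogue for $Y_b$ into $\psi_{ab}=X_a\Lambda Y_b^\dagger$, and use the complex conjugate basis for the second player. We obtain $\psi_{ab}\doteq J|ab\rangle$, where
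\[
J=\sum_{i,j=0}^1z_{ij}\,\Pi_m^{(i)}\otimes\Pi_n^{(j)},\qquad \Pi^{(1)}=\Pi,\quad\Pi^{(0)}=I-\Pi,
\]
and the numbers $z_{ij}$ do not depend on $a,b$. The operator $J$ maps one orthonormal basis onto another, so $|z_{ij}|=1$. Put
\[
e^{i\gamma}=\frac{z_{11}z_{00}}{z_{10}z_{01}},\qquad D_1=z_{00}\Pi_m^{(0)}+z_{10}\Pi_m^{(1)},\qquad D_2=\Pi_n^{(0)}+\frac{z_{01}}{z_{00}}\Pi_n^{(1)} .
\]
Then $J=J_\gamma(D_1\otimes D_2)$. The orthonormal bases $(D_1|a\rangle)$ and $(D_2|b\rangle)$ define the same projectors $\Pi_m$ and $\Pi_n$. In these bases the scheme is of Grover type.
\end{proof}

\subsection{Maximally entangled schemes}
\begin{proof}[Proof of Theorem \ref{second}(b)]
Here $r=m$ and $\Lambda=I/\sqrt m$. We identify strategies with the unitary matrices $X,Y$. A profile yields the state $Z/\sqrt m$ with $Z=XY^\dagger$, and
\[
u_1=\tfrac1m\langle Z|\mathcal M|Z\rangle,\qquad\mathcal M=\sum_{a,b}\Delta^1_{ab}N(\psi_{ab}).
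\]
The operator $\mathcal M$ has $m^2$ distinct eigenvalues and lies in the real span of $N(\UU(m))$. An operator in this span is determined by its quadratic form on $\UU(m)$, because the values of that form are its inner products with a spanning set.

Let $(f,g)$ be an isomorphism between the full extensions of $\Gamma$ and $\Gamma^{\sigma,\tau}$. Equality of the second player's payoffs is (\ref{perm}) for $(a,b)=(0,0)$. With $S=X_0^\dagger X$ and $T=Y_0^\dagger Y$, Lemma \ref{rigid} gives $f(X)\doteq X_{\sigma0}L(S)$ and $g(Y)\doteq Y_{\tau0}L(T)$. Hence
\[
f(X)g(Y)^\dagger\doteq X_{\sigma0}W\,S^\sharp(T^\sharp)^\dagger\,W^\dagger Y_{\tau0}^\dagger .
\]

Suppose that $\sharp$ reverses products. Then $S^\sharp(T^\sharp)^\dagger=(T^\dagger S)^\sharp$. The payoff $u_1$ has the form $h(ST^\dagger)$, and by the isomorphism it also depends only on $T^\dagger S$. Comparing the pairs $(S,T)$ and $(T^\dagger S,I)$ gives $h(ST^\dagger)=h(T^\dagger S)$. So the operator $\sum\Delta^1_{ab}N(X_0^\dagger\psi_{ab}Y_0)$ commutes with conjugation by every unitary. It then has at most two eigenvalues, although it has the same spectrum as $\mathcal M$. This is impossible.

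Thus $\sharp$ preserves products, and $f(X)g(Y)^\dagger\doteq L_1(XY^\dagger)$ for a standard map $L_1$. Equality of the first player's payoffs gives $\mathcal M=\sum\Delta^1_{ab}N(L_1^{-1}(\psi_{\sigma a,\tau b}))$. The eigenvalues are distinct, so $L_1(\psi_{ab})\doteq\psi_{\sigma a,\tau b}$, and $(f,g)$ satisfies (\ref{perm}) for all $a,b$. If an isomorphism existed for every $(\sigma,\tau)$, the scheme would be permissible, contrary to part (a).
\end{proof}

\section{Nash equilibria in permissible schemes}
We now allow mixed strategies, that is, probability measures on the strategy sets. A profile is an $\varepsilon$-NE if no player can gain more than $\varepsilon$ by deviating. Theorem \ref{main} limits the influence that a player has on the recorded action of the opponent. Let $w_b(U,V)$ be the probability that the outcome is not in column $b$.

\begin{proposition}\label{influence}
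In a permissible scheme with $m,n\ge5$, all unitary strategies $U,U',V$ satisfy
\begin{equation}\label{infl}
\Big|\sqrt{w_b(U,V)}-\sqrt{w_b(U',V)}\Big|\le\frac4{\sqrt n},\qquad w_b(U,B_b)\le\frac9n .
\end{equation}
The distribution of the row under $(U,B_b)$ does not depend on $b$. The same statements hold with the players interchanged.
\end{proposition}
\begin{proof}
The scheme is of Grover type. With $Q_b=I\otimes(I-|b\rangle\langle b|)$ we have $\sqrt{w_b(U,V)}=\|Q_bJ_\gamma^\dagger(U\otimes V)\psi\|$. The commutator of $\Pi_n$ and $|b\rangle\langle b|$ has norm $\sqrt{n-1}/n$. So the commutator of $Q_b$ and $J_\gamma^\dagger$ has norm at most $2/\sqrt n$. Since $Q_b$ commutes with $U\otimes I$,
\[
\Big|\sqrt{w_b(U,V)}-\|Q_b(I\otimes V)\psi\|\Big|\le\frac2{\sqrt n}.
\]
This gives the first inequality. For $V=B_b$ we have $\|Q_b(I\otimes B_b)\psi\|=\|Q_bJ_\gamma|0b\rangle\|\le2/\sqrt{mn}\le1/\sqrt n$, which gives the second.

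The state measured under $(U,B_b)$ is, up to a phase, $J_\gamma^\dagger(UA_0^\dagger\otimes I)J_\gamma|0b\rangle$. Changing $b$ multiplies it by an operator $I\otimes R_\tau$, which does not affect the distribution of the row.
\end{proof}

\begin{theorem}\label{survive}
Let $m,n\ge5$ and let $\Gamma$ have payoffs in $[0,1]$. In every extension of a permissible scheme, every pure or mixed NE of $\Gamma$, played with the classical strategies, is an $\varepsilon$-NE with $\varepsilon=9/\min(m,n)$.
\end{theorem}
\begin{proof}
Let player 2 use $B_b$ with probability $\nu_b$, and let player 1 deviate to $U$. By Proposition \ref{influence}, the row has a distribution $(\mu_a)$ that does not depend on $b$, and the column differs from $b$ with probability at most $9/n$. The payoff of player 1 is therefore at most $\sum_{a,b}\mu_a\nu_b\Delta^1_{ab}+9/n$. The sum is the payoff of a classical deviation, so it does not exceed the equilibrium payoff. The argument for player 2 is the same.
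\end{proof}

For the following version of the PD we can describe all exact equilibria. Normalize the payoffs so that the temptation is $1$, the sucker's payoff is $0$, and the reward and punishment satisfy $0<P<R<1$ and $R>1/2$. Let $\mathrm{PD}_m$ be the $m\times m$ game in which action $0$ means defection and each of the other $m-1$ actions means cooperation. Put $\delta=\min(1-R,P)$.

\begin{theorem}\label{pd}
Let $m\ge5$. In every extension of a permissible scheme and in every pure or mixed NE of the extended $\mathrm{PD}_m$, the outcome records cooperation by a given player with probability at most $81/(\delta^2m)$.
\end{theorem}
\begin{proof}
Let $c_i$ be the probability that the recorded action of player $i$ is cooperation. Write $C$ and $D$ for cooperation and defection. For any profile,
\[
u_1=P+(1-P)c_2-(1-R)\Pr(C,C)-P\Pr(C,D),
\]
and therefore
\[
P+(1-P)c_2-c_1\le u_1\le P+(1-P)c_2-\delta c_1 .
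\]
Consider a NE, and let $c_1',c_2'$ be the probabilities after player 1 deviates to $A_0$. By Proposition \ref{influence}, $c_1'\le9/m$. The first inequality in (\ref{infl}) implies $w_0(U,V)-w_0(A_0,V)\le8\sqrt{w_0(U,V)/m}$. Averaging and using Jensen's inequality, we get $c_2-c_2'\le8\sqrt{c_2/m}$. The deviation is not profitable, so
\[
\delta c_1\le8\sqrt{c_2/m}+9/m .
\]
The same holds with the players interchanged. Hence $t=\sqrt{m\max(c_1,c_2)}$ satisfies $\delta t^2\le8t+9$. If $t>9/\delta$, then $\delta t^2>9t>8t+9$. Thus $t\le9/\delta$.
\end{proof}

\begin{example}\label{haar}
Maximally entangled $m\times m$ schemes exist for every $m$: use the shift and clock matrices of order $m$, as in Example \ref{ex3}. In such a scheme a Haar-random strategy makes all outcomes equally likely, whatever the opponent does. Every NE of the full extension of $\mathrm{PD}_m$ therefore pays each player at least $R(1-1/m)^2$, which tends to the Pareto-optimal value $R$. For $m\ge5$ these schemes are not permissible. By Theorem \ref{pd}, in permissible schemes all equilibrium payoffs of the same game tend to $P$.
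\end{example}

Besides reordering strategies, one can also list them repeatedly without changing a classical game. Let $\Gamma^{[k]}$ be the $km\times kn$ game in which every row and every column of $\Gamma$ is listed $k$ times. Full extensions of constant-sum games have a value, because the strategy sets are compact and the payoffs are continuous \cite{glicksberg}.

\begin{corollary}
Suppose that a permissible $m\times n$ scheme is chosen for all $m,n\ge2$. Suppose also that the full extensions of $\Gamma$ and $\Gamma^{[k]}$ have the same value for every constant-sum game $\Gamma$ and every $k$. Then all the chosen schemes have product initial states, and they reproduce only classical mixed strategies.
\end{corollary}
\begin{proof}
Fix $m,n$. Let $\Delta^1_{ab}=1$ for $b\ne0$, $\Delta^1_{a0}=0$, and $\Delta^2_{ab}=1-\Delta^1_{ab}$. The classical value for player 1 is $0$. By Theorem \ref{survive}, the value of the full extension of $\Gamma^{[k]}$ tends to $0$. So the full extension of $\Gamma$ has value $0$.

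Let $\rho_V$ be the reduced state of $(I\otimes V)\psi$ on the second system. If player 1 uses a Haar-random strategy, the average state is $(I/m)\otimes\rho_V$. Column $0$ then has probability $\tr(\rho_{B_0}\rho_V)\le\sum_i\lambda_i^4$. The value is thus at least $1-\sum_i\lambda_i^4$, which forces $r=1$. For $r=1$ the measurement basis is a product of two local bases, and each unitary strategy acts as a classical mixed strategy.
\end{proof}
Both assumptions are needed. Schemes of Grover type are permissible and can be entangled. In the schemes of Example \ref{haar} the value is the average entry of the table, which repetition does not change.

\section{Conclusions}
Invariance under isomorphism has so far been used in the EWL scheme to select strategy sets for a fixed entangling gate. We have shown that for larger games it selects the gate itself. When both players have at least five classical strategies and all unitary strategies are allowed, only the one-parameter family (\ref{gate}) remains. The same is true if we only ask that any finite set of strategies can be completed to a permissible extension. Among square games, the combination of invariance and maximal entanglement found in the $2\times2$ case recurs only for three and four strategies. In large games, permissible schemes keep all classical equilibria up to a small error, and in $\mathrm{PD}_m$ their equilibria tend to mutual defection.

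The classification concerns two players and local dimensions equal to the numbers of classical strategies. It does not exclude particular sparse permissible extensions in other schemes. Three questions remain open: the complete list of permissible schemes when $\min(m,n)\le4$, whether condition (i) of Theorem \ref{main} can be weakened to allow isomorphisms that depend on the payoffs, and the classification for more players. For any number of players, unitary functions of the local projectors $\Pi$ commute with all permutations of strategies, so they are the natural candidates.

\end{document}
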